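# WORST-CASE ACCURACY OF THE BREGMAN INTERIOR PROXIMAL METHOD ON COMPACT SETS: A STRICT CONVEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of the iterates of the exact Bregman interior proximal method, in the worst case over monotone operators with a given bound and Lipschitz constant. The feasible set $K\subset\mathbb R^n$, $n\ge2$, is any compact convex set with interior points. The Bregman function is any zone coercive function which is continuous and strictly convex on $K$ and continuously differentiable inside. The regularization parameters $\chi_k$ are non-increasing and fixed in advance.

If $K$ is strictly convex, the worst-case gap of the $N$-th iterate tends to zero if and only if $\chi_N\to0$. For every other $K$, including all polytopes, it tends to zero if and only if $\chi_{N+1}/\chi_N\to0$. On strongly convex sets and for $\chi_k=k^{-\alpha}$, its exact order is $\chi_N^{1/3}$.

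With a constant parameter, the number of iterates with gap at least $\varepsilon$ is bounded uniformly in the operator, for each $\varepsilon>0$, precisely when $K$ is strictly convex. For strongly convex constraints and the Bregman functions of Kaplan and Tichatschke this number is $O(\varepsilon^{-6}\ln(1/\varepsilon))$. An example shows that the exponent cannot be lowered.

**Keywords:** variational inequalities, Bregman function, proximal algorithm, strictly convex set, worst-case complexity.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C25, 90C60.

## 1. Introduction

The proximal point method of Martinet [11] and Rockafellar [14] replaces a monotone problem by a sequence of regularized ones. For the variational inequality

$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } x\in K:\quad \langle \mathcal Q(x),w-x\rangle\ge0\quad\forall\,w\in K,$$

its interior version takes the regularizing term from a Bregman function $h$ whose gradient blows up at the boundary of $K$.

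**Interior proximal method:** *Choose $x^0\in\operatorname{int}K$ and numbers $\chi_k>0$. For $k=1,2,\dots$ find $x^k\in\operatorname{int}K$ with*

$$\mathcal Q(x^k)+\chi_k\big(\nabla h(x^k)-\nabla h(x^{k-1})\big)=0.\tag{1}$$

The method is attractive because the constraints disappear from the subproblems, and because its convergence does not require $\chi_k\to0$ (see [3, 6, 15]). Censor, Iusem and Zenios [6] gave suitable functions $h$ for polyhedra and balls. Kaplan and Tichatschke [9] constructed them for systems of linear and strictly convex constraints.

The analysis in [9] rests on an alternative, called B4 there. Along a sequence converging to a boundary point, either the Bregman distance from the limit tends to zero, or the distance from every other boundary point is unbounded. Linear constraints lead to the first case and strictly convex ones to the second. Pauwels [13] showed that, among compact sets, only polytopes allow the first case throughout.

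For the convergence of a single sequence the two cases serve equally well. We ask what can be guaranteed after $N$ steps for a whole class of operators. Flat and curved boundaries then behave very differently, and the curved ones are better.

Let $K\subset\mathbb R^n$, $n\ge2$, be compact, and let $h$ satisfy conditions B1–B3 below. Denote by $\mathcal E_N$ the supremum of the gap of $x^N$ over the monotone operators with bound and Lipschitz constant at most one. For a prescribed non-increasing sequence $\{\chi_k\}$ we prove the following.

- If $K$ is strictly convex, then $\mathcal E_N\to0$ if and only if $\chi_N\to0$.
- If $K$ is strongly convex and $\chi_k$ decreases moderately, for instance $\chi_k=k^{-\alpha}$, then $\mathcal E_N$ has the exact order $\chi_N^{1/3}$.
- If $K$ is not strictly convex, then $\mathcal E_N$ has the exact order $\sigma_{N-1}/\sigma_N$, where $\sigma_N=\sum_{k\le N}\chi_k^{-1}$. Thus even $\chi_k=2^{-k}$ leaves $\mathcal E_N$ bounded away from zero.
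- For constant $\chi_k$, the number of iterates with gap at least $\varepsilon$ has an operator-independent bound for each $\varepsilon>0$ if and only if $K$ is strictly convex.

None of these statements depends on the choice of $h$ or $x^0$. For the functions of [9] and strongly convex constraints we make the last bound explicit, with the optimal exponent.

For comparison, the quadratic proximal method keeps the constraints in its subproblems and has a gap of order at most $(\sum_{k\le N}\chi_k^{-2})^{-1/2}$ on every compact convex set (cf. [2]). For Bregman methods, uniform estimates are known for averages of the iterates [12], and local rates are known for individual problems [1].

The closest earlier results concern optimistic learning in matrix games. Cai et al. [4] proved that, for a class of regularizers and small constant steps, the last iterate has no uniform rate on $2\times2$ games. They conjectured that variable steps do not help. In [5] they found long blocks of inaccurate iterates; see also [10]. On a square, the operator of our Subsection 4.2 is essentially their game, and the overshooting mechanism used there is theirs. For the proximal method we obtain the exact order for every non-strictly convex set, every $h$ and all non-increasing parameters. The results for strictly convex sets need different arguments and, to our knowledge, have no predecessor. A benefit of curvature in another setting, online linear prediction, was found in [8].

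Section 2 fixes the assumptions. Section 3 contains the upper bounds, and Section 4 the lower bounds and the resulting dichotomy. The Appendix gives the example for the exponent 6.

## 2. Interior proximal method and its worst-case accuracy

Throughout the paper we assume:

- **A1** *$K\subset\mathbb R^n$, $n\ge2$, is convex and compact, and $\operatorname{int}K\ne\emptyset$;*
- **A2** *$\mathcal Q:K\to\mathbb R^n$ is monotone, $\|\mathcal Q(x)\|\le1$ and $\|\mathcal Q(x)-\mathcal Q(x')\|\le\|x-x'\|$ on $K$;*
- **B1** *$h$ is continuous and strictly convex on $K$;*
- **B2** *$h$ is continuously differentiable on $\operatorname{int}K$;*
- **B3** (*zone coercivity*) $\nabla h(\operatorname{int}K)=\mathbb R^n$.

Other constants in A2 amount to a rescaling of $\chi_k$. We write

$$D(w,x):=h(w)-h(x)-\langle\nabla h(x),w-x\rangle,\qquad R(x):=\max_{w\in K}D(w,x),$$

$$\lambda_k:=1/\chi_k,\qquad \sigma_k:=\lambda_1+\dots+\lambda_k,\qquad \lambda_0=\sigma_0:=0,$$

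and $d:=\operatorname{diam}K$, $\Lambda:=1+d$.

The accuracy of $x\in K$ is measured by the gap

$$G(x):=\max_{w\in K}\langle\mathcal Q(x),x-w\rangle\ge0,$$

which vanishes exactly at the solutions. With $K$, $h$, $x^0$ and $\{\chi_k\}$ fixed, put

$$\mathcal E_N:=\sup_{\mathcal Q}G(x^N),\qquad \mathcal B(\varepsilon):=\sup_{\mathcal Q}\#\{k\ge1:\ G(x^k)\ge\varepsilon\},$$

where $\mathcal Q$ runs through the operators satisfying A2. The letters $c,C$ denote positive constants which may depend on the fixed data, but not on $N$ or $\mathcal Q$.

A translation and the replacement of $h$ by $D(\cdot,x^0)$ change neither $D$ nor the method. We may therefore assume

$$x^0=0,\qquad h(0)=0,\qquad \nabla h(0)=0,\qquad 0\le h\le\Delta:=R(x^0).$$

The map $X(y):=\arg\max_{x\in K}\{\langle y,x\rangle-h(x)\}$ is continuous and monotone, and by B3 it is the inverse of $\nabla h$. With $y^k:=\nabla h(x^k)$, recursion (1) reads

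$$y^0=0,\qquad y^k=y^{k-1}-\lambda_k\mathcal Q(x^k),\qquad x^k=X(y^k).\tag{2}$$

Brouwer's theorem gives the existence of $x^k$, and the strict monotonicity of $\nabla h$ gives its uniqueness. By uniqueness and compactness, each $x^k$ depends continuously on $\mathcal Q$ in the uniform norm.

Set $D_k:=D(x^k,x^{k-1})$. The three-point identity [7] yields

$$D(w,x^k)=D(w,x^{k-1})-D_k-\lambda_k\langle\mathcal Q(x^k),x^k-w\rangle\qquad\forall\,w\in K.\tag{3}$$

Under A1 and A2 a solution $x^*$ exists, and $\langle\mathcal Q(x^k),x^k-x^*\rangle\ge0$ by monotonicity. Hence

$$D(x^*,x^k)+D_1+\dots+D_k\le\Delta.\tag{4}$$

Finally, for each $w\in K$ the function $x\mapsto\langle\mathcal Q(x),x-w\rangle$ is $\Lambda$-Lipschitz, so that

$$G(x)\le\Lambda\|x-x^*\|.\tag{5}$$

## 3. Upper bounds on strictly convex sets

For $0<t\le d$ let

$$\omega(t):=\min\Big\{\operatorname{dist}\big(\tfrac{u+v}2,\operatorname{bd}K\big):\ u,v\in K,\ \|u-v\|\ge t\Big\}.$$

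This function is non-decreasing. The set $K$ is *strictly convex* if its boundary contains no segment, that is, if $\omega>0$. It is *strongly convex* if $\omega(t)\ge\kappa t^2$ for some $\kappa>0$.

**Lemma 1.** *Let $u,v\in K$, $u\ne v$, and $x\in\operatorname{int}K$. If $D(u,x)\le M$ and $D(v,x)\le M$, then*

$$\omega(\|u-v\|)\,\|\nabla h(x)\|\le M+\Delta .$$

**Proof.** Assume $\nabla h(x)\ne0$, and write $\bar u:=(u+v)/2$, $\omega:=\omega(\|u-v\|)$. Convexity gives $D(\bar u,x)\le M$. The point $w:=\bar u+\omega\nabla h(x)/\|\nabla h(x)\|$ lies in $K$, and therefore

$$0\le D(w,x)=D(\bar u,x)+h(w)-h(\bar u)-\omega\|\nabla h(x)\|\le M+\Delta-\omega\|\nabla h(x)\|.\qquad\blacksquare$$

**Remark 1.** Let $K$ be strictly convex and take $v=x$. The lemma shows that $D(u,x)\to\infty$ when $x$ tends to a boundary point other than $u$. It is thus a quantitative form of condition B4(ii) in [9], valid for every $h$. ◇

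**Theorem 1.** *Let $K$ be strictly convex and let $\chi_k>0$ be arbitrary.*

(i) *If $G(x^k)\ge\varepsilon>0$, $k\ge1$, then $\varepsilon\,\omega(\varepsilon/\Lambda)\le4d\Delta\chi_k$. Hence $\chi_N\to0$ implies $\mathcal E_N\to0$.*

(ii) *If $\omega(t)\ge\kappa t^2$, then $\mathcal E_N\le(4d\Delta\Lambda^2\chi_N/\kappa)^{1/3}$.*

(iii) *If $\chi_k\le\bar\chi$ for all $k$, then $\mathcal B(\varepsilon)<\infty$ for each $\varepsilon>0$.*

**Proof.** Let $G(x^k)\ge\varepsilon$. Then $\|x^k-x^*\|\ge\varepsilon/\Lambda$ by (5). In view of (4), Lemma 1 applies with $u=x^*$, $v=x^k$, $M=\Delta$, both for $x=x^{k-1}$ and for $x=x^k$. Also, $\|\mathcal Q(x^k)\|\ge\varepsilon/d$. Thus

$$\max\{\|y^{k-1}\|,\|y^k\|\}\le\frac{2\Delta}{\omega(\varepsilon/\Lambda)},\qquad \|y^k-y^{k-1}\|\ge\frac{\varepsilon}{d\chi_k}.\tag{6}$$

The triangle inequality gives (i), and (ii) follows.

If $\chi_k\le\bar\chi$, then (6) places $(y^k,y^{k-1})$ in a compact set which misses the diagonal and depends on neither $k$ nor $\mathcal Q$. On this set the continuous function $(y,y')\mapsto D(X(y),X(y'))$ has a positive minimum $c(\varepsilon)$. Now (4) gives $\mathcal B(\varepsilon)\le\Delta/c(\varepsilon)$. ■

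### 3.1. Strongly convex constraints

To make (iii) explicit we use the condition

- **C** *There is $\mu>0$ such that $D(w,x)\ge\mu\,(1+R(x))\,\|w-x\|^2$ for all $w\in K$, $x\in\operatorname{int}K$.*

It holds in the following setting. Let

$$K=\{x:\ g_i(x)\le0,\ i\in I\},\qquad h=\sum_{i\in I}\varphi\circ g_i,\tag{7}$$

where $I$ is finite and Slater's condition holds. Let the $g_i$ be continuously differentiable and strongly convex:

$$g_i(w)\ge g_i(x)+\langle\nabla g_i(x),w-x\rangle+\nu\|w-x\|^2,\qquad \nu>0.$$

Let $\varphi$ be continuous, strictly convex and increasing on $(-\infty,0]$ and continuously differentiable on $(-\infty,0)$, with $\varphi'(t)\to\infty$ and $t\varphi'(t)\to0$ as $t\uparrow0$. An example is $\varphi(t)=-(-t)^p$, $0<p<1$. By [9], Theorem 2, the function $h$ satisfies B1–B3.

Put $S(x):=\sum_i\varphi'(g_i(x))$ and $\Gamma:=\max_i\max_K\|\nabla g_i\|$. Let $H$ be the oscillation of $\sum_i\varphi\circ g_i$ on $K$. Then $S(x)\ge S_0:=\varphi'(\min_i\min_Kg_i)>0$, and

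$$D(w,x)\ge\nu S(x)\|w-x\|^2,\qquad R(x)\le H+d\,\Gamma S(x).$$

Moreover, $g_i((u+v)/2)\le-\nu\|u-v\|^2/4$ for $u,v\in K$. Hence C holds and $K$ is strongly convex, with

$$\mu=\frac{\nu}{d\,\Gamma+(1+H)/S_0},\qquad \kappa=\frac\nu{4\Gamma}.\tag{8}$$

**Theorem 2.** *Let condition* C *hold and let $\chi_k\le\bar\chi$ for all $k$. Put*

$$\eta:=\min\Big\{1,\frac{\varepsilon}{2\bar\chi}\Big\},\qquad l_*:=\max\Big\{1,\frac{\Delta\Lambda^2}{\mu\eta\varepsilon^2}\Big\}.$$

*Then $\mathcal B(\varepsilon)\le4l_*^2(1+\ln l_*)$. In particular, $\mathcal B(\varepsilon)=O(\varepsilon^{-6}\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** Let $G(x^k)\ge\varepsilon$, and choose $w\in K$ with $\langle\mathcal Q(x^k),x^k-w\rangle\ge\varepsilon$. Let $l\ge1$ be the least integer with

$$\langle\mathcal Q(x^{k+l}),x^{k+l}-w\rangle<\varepsilon/2 .$$

By (3), each of the steps $k+1,\dots,k+l-1$ lowers $D(w,\cdot)$ by at least $\eta$. So $l$ is finite, and

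$$1+R(x^{k+j-1})\ge1+D(w,x^{k+j-1})\ge\eta(l-j+1),\qquad j=1,\dots,l.\tag{9}$$

From C, (4) and (5) we get $1+R(x^k)\le\Delta\Lambda^2/(\mu\varepsilon^2)$. Thus (9) with $j=1$ gives $l\le l_*$.

The choice of $l$ implies $\|x^{k+l}-x^k\|\ge\varepsilon/(2\Lambda)$. Using C, (9) and the Cauchy–Schwarz inequality, we obtain

$$\frac{\varepsilon^2}{4\Lambda^2}\le\bigg(\sum_{j=1}^l\sqrt{\frac{D_{k+j}}{\mu\eta(l-j+1)}}\bigg)^2\le\frac{1+\ln l_*}{\mu\eta}\sum_{j=1}^lD_{k+j}.$$

Consequently,

$$\sum_{j=1}^lD_{k+j}\ge\frac{\Delta}{4l_*(1+\ln l_*)}.$$

Now cover the indices with gap at least $\varepsilon$ by blocks $\{k,\dots,k+l-1\}$, starting each block at the first such index not yet covered. The corresponding sums involve disjoint sets of indices. By (4) there are at most $4l_*(1+\ln l_*)$ blocks, and each has at most $l_*$ elements. ■

The Appendix shows that the exponent 6 is optimal. We shall see that no bound of this kind exists on polytopes. For a prescribed accuracy, however, one can recover it by bending the constraints.

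**Corollary 1.** *Let $K=\{x:g_i(x)\le0,\ i\in I\}$ satisfy* A1, *where the finitely many $g_i$ are convex and continuously differentiable (possibly affine) and $g_i(x^0)\le-s<0$. For small $\varepsilon>0$, run* (1) *with $\chi_k\le\bar\chi$ and with the set and function* (7) *built from*

$$g_i(x)+\nu\|x-x^0\|^2,\qquad \nu:=s\varepsilon/(2d^3).$$

*Then the gap with respect to the original set $K$ is less than $\varepsilon$ for all but $C\varepsilon^{-8}\ln(1/\varepsilon)$ iterates, and for every iterate with $\chi_k\le c\,\varepsilon^4$. The constants do not depend on $\varepsilon$.*

**Proof.** Recall that $x^0=0$. The new set $K_\nu$ satisfies $(1-\varepsilon/(2d))K\subset K_\nu\subset K$. So on $K_\nu$ the two gaps differ by at most $\varepsilon/2$. The quantities $\Delta$, $\Gamma$, $H$ and $1/S_0$ remain bounded as $\nu\to0$, and (8) gives $\mu,\kappa\ge c\,\varepsilon$. Apply Theorems 2 and 1(ii) with accuracy $\varepsilon/2$. ■

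## 4. Lower bounds and the dichotomy

The lower bounds come from plane rotations. Given an orthonormal basis $e_1,\dots,e_n$, let

$$\pi x:=(x_1,x_2),\qquad \Omega:=\pi K,\qquad J(\xi_1,\xi_2):=(-\xi_2,\xi_1).$$

For $z\in\Omega$ and $0<\gamma\le1/\Lambda$, the operator

$$\mathcal Q(x):=\gamma\,\pi^{T}J(\pi x-z)\tag{10}$$

satisfies A2. Put $\xi^k:=\pi x^k-z$ and $L_k:=D_1+\dots+D_k$. Then $y^k=\pi^Tp^k$, where

$$p^0=0,\qquad p^k=p^{k-1}-\gamma\lambda_kJ\xi^k.\tag{11}$$

If $\pi w=z$, the last term of (3) vanishes, so $D(w,x^k)=h(w)-L_k$. This means that

$$\langle p^k,\xi^k\rangle=h(x^k)-L_k.\tag{12}$$

Inserting (12) into $D(w,x^k)\ge0$, now for arbitrary $w\in K$, we find

$$\langle p^k,\zeta-z\rangle\le\Delta\qquad\forall\,\zeta\in\Omega.\tag{13}$$

### 4.1. Arbitrary sets and strongly convex sets

We let the iterates wind around a point $z$ near the boundary. The depth of $z$ is adjusted so that at step $N$ they are on their way back into the interior.

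Let $\varrho:=\operatorname{dist}(0,\operatorname{bd}K)$ and choose the basis with $\varrho e_1\in\operatorname{bd}K$. Then $\Omega$ contains the disc of radius $\varrho$ about $0$ and lies in the half-plane $\zeta_1\le\varrho$. Take

$$z:=((1-\delta)\varrho,\,0),\qquad 0\le\delta\le1/4.$$

Write $e(\Theta):=(-\cos\Theta,\sin\Theta)$, so that $\langle Je(\Theta),e(\Theta')\rangle=\sin(\Theta-\Theta')$. Let $\ell(\Theta)$ be the largest $r\ge0$ with $z+re(\Theta)\in\Omega$. Since $\Omega$ contains the disc,

$$\ell(\Theta)\ge2\|z\|\cos\Theta\ge\varrho\cos\Theta\qquad\text{if }\cos\Theta\ge0.\tag{14}$$

If $\xi^k=0$, then $x^k=x^{k-1}$ and $\xi^{k-1}=0$. As $\xi^0=-z\ne0$, no $\xi^k$ vanishes, and $x^k\ne x^{k-1}$ for all $k$. Therefore

$$0<D_k\le\langle y^{k-1}-y^k,x^{k-1}-x^k\rangle=\gamma\lambda_k\langle J\xi^k,\xi^{k-1}\rangle.\tag{15}$$

We can thus write $\xi^k=\|\xi^k\|e(\Theta_k)$ with $\Theta_0=0$ and $0<\Theta_k-\Theta_{k-1}<\pi$. Each $\Theta_k$ is continuous in $\delta$. Define

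$$m:=\min\{h(x):x\in K,\ \|x\|\ge\varrho/2\}>0,\qquad c_0:=\min\Big\{\frac m{2\Delta},\frac\varrho{4d}\Big\},\qquad C_0:=\frac{16\Delta}{c_0\varrho^2}.$$

**Lemma 2.** *If $L_k\le m/2$, then $\|\xi^k\|\ge c_0\,\ell(\Theta_k)$.*

**Proof.** If $\|x^k\|<\varrho/2$, then $\|\xi^k\|\ge\varrho/4$, while $\ell(\Theta_k)\le d$. Otherwise (12) gives $\langle p^k,\xi^k\rangle\ge m/2$. Then (13) with $\zeta=z+\ell(\Theta_k)e(\Theta_k)$ yields $m\,\ell(\Theta_k)\le2\Delta\|\xi^k\|$. ■

**Lemma 3.** *Let $0<t\le1/2$, $\Theta^*:=3\pi/2+t$ and $\gamma\sigma_Nt^3>C_0$. Suppose that*

$$L_N\le m/2\quad\text{for each }\delta\in[0,t^2]\text{ with }\Theta_N\le\Theta^*.\tag{16}$$

*Then $\mathcal E_N\ge c_0\varrho^2\gamma t/2$.*

**Proof.** For $\delta=0$ all $\xi^k$ have a negative first coordinate. By induction, $\Theta_N<\pi/2$.

Next let $\delta=t^2$, and assume that $\Theta_N\le\Theta^*$. The set $\Omega-z$ contains the rhombus with vertices $(\pm\varrho t^2,0)$ and $(0,\pm\varrho t)$. So (13), (16) and Lemma 2 give, for $k\le N$,

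$$|p^k_1|\le\frac{\Delta}{\varrho t^2},\qquad |p^k_2|\le\frac\Delta{\varrho t},\qquad \frac{|\xi_1^k|}{t^2}+\frac{|\xi_2^k|}{t}\ge c_0\varrho .$$

The indices $1,\dots,N$ split into at most four intervals, on each of which $\xi^k$ stays in one closed quadrant. On such an interval $i<k\le j$, the increments of each coordinate in (11) have a fixed sign. Hence

$$c_0\varrho\,\gamma(\sigma_j-\sigma_i)\le\frac{|p_2^j-p_2^i|}{t^2}+\frac{|p_1^j-p_1^i|}{t}\le\frac{4\Delta}{\varrho t^3}.$$

Summation gives $\gamma\sigma_Nt^3\le C_0$, a contradiction.

By continuity, some $\delta\in(0,t^2)$ has $\Theta_N=\Theta^*$. For this $\delta$, (16), Lemma 2 and (14) give $\|\xi^N\|\ge c_0\varrho\sin t$. Testing the gap with $w=0$, we conclude that

$$G(x^N)\ge\gamma\langle J\xi^N,z\rangle=\gamma\|\xi^N\|\,\|z\|\cos t\ge\tfrac34c_0\varrho^2\gamma\sin t\cos t\ge\tfrac12c_0\varrho^2\gamma t.\qquad\blacksquare$$

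We verify (16) by means of areas. For $\Theta_k\le\Theta^*$, let $A_k$ be the area of

$$\Omega\cap\{z+re(\Theta):\ r\ge0,\ \Theta_k\le\Theta\le\Theta^*\}.$$

The inner product on the right of (15) is twice the area of the triangle with vertices $z$, $\pi x^{k-1}$, $\pi x^k$. Thus, whatever $h$ is,

$$D_k\le2\gamma\lambda_k(A_{k-1}-A_k).\tag{17}$$

**Theorem 3.** *There is $c>0$, depending only on $K$, $h$ and $x^0$, such that for all positive parameters and all $N\ge1$*

$$\mathcal E_N\ge c\,\min\{1,\chi_1,\dots,\chi_N\}.$$

**Proof.** Take $t:=1/2$ and

$$\gamma:=\min\Big\{\frac1\Lambda,\frac m{4\operatorname{area}\Omega}\Big\}\cdot\min\{1,\chi_1,\dots,\chi_N\}.$$

Then (17) implies (16). If $\gamma\sigma_N>8C_0$, Lemma 3 gives the claim.

Otherwise use the constant operator $\mathcal Q\equiv\gamma e_1$. Then $\|y^N\|\le8C_0$, so $x^N$ lies in a fixed compact subset of $\operatorname{int}K$. Hence $G(x^N)\ge c\gamma$. ■

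**Remark 2.** By (3), a single step from $x^0$ with parameter $\chi$ already has gap at most $\Delta\chi$. So for parameters at most one, $N$ steps improve on one step with the smallest parameter by at most a constant factor in the worst case. In particular, no prescribed bounded sequence of step sizes $\lambda_k$ gives a uniform rate. This is the proximal counterpart of the conjecture in [4], which itself concerns optimistic methods. ◇

**Theorem 4.** *Let $K$ be strongly convex, and let $\{\chi_k\}$ be non-increasing with*

$$\sum_{k\ge1}\frac{\lambda_{k+1}-\lambda_k}{\sigma_k}<\infty.\tag{18}$$

*Then $c\,\chi_N^{1/3}\le\mathcal E_N\le C\chi_N^{1/3}$ for all $N\ge1$. Condition* (18) *holds for $\chi_k=k^{-\alpha}$, $\alpha\ge0$.*

**Proof.** For $\chi_k=k^{-\alpha}$ the terms of (18) are $O(k^{-2})$. The upper bound is Theorem 1(ii).

For the lower bound put $t:=\frac12(\chi_N/\chi_1)^{1/3}$. Let $\delta\in[0,t^2]$ be such that $\Theta_N\le\Theta^*$, and write $\tau_k:=\max\{0,\pi/2-\Theta_k\}$ for $k\le N$. The constants in the next three steps do not depend on $\gamma$, $\delta$, $k$ or $N$.

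• *We have $A_k\le C(\tau_k^3+t^3)$.* Strong convexity, applied to the midpoint of $w\in K$ and $\varrho e_1$, gives $\varrho-\zeta_1\ge2\kappa\zeta_2^2$ on $\Omega$. Let $\tau:=\max\{\tau_k,t\}$. The claim is trivial for $\tau>1/2$, so let $\tau\le1/2$. The directions counted in $A_k$ satisfy $\cos\Theta\le\tau$. Hence the points $\zeta$ counted there satisfy

$$2\kappa\zeta_2^2\le\varrho-\zeta_1\le\varrho\tau^2+2\tau|\zeta_2|.$$

It follows that $|\zeta_2|\le C\tau$ and $0\le\varrho-\zeta_1\le C\tau^2$, which proves the claim.

• *If $L_k\le m/2$, then $\gamma\sigma_k\tau_k^3\le C$.* Let $\tau_k>0$. By (14), the point $\zeta:=z+\varrho\sin(\tau_k/2)\,e(\pi/2-\tau_k/2)$ lies in $\Omega$. For $j\le k$ we have $\tau_k\le\tau_j\le\pi/2$, and $\|\xi^j\|\ge c_0\varrho\sin\tau_j$ by Lemma 2 and (14). So (13) and (11) give

$$\Delta\ge\langle p^k,\zeta-z\rangle=\gamma\varrho\sin\frac{\tau_k}2\sum_{j=1}^k\lambda_j\|\xi^j\|\sin\Big(\tau_j-\frac{\tau_k}2\Big)\ge c\,\gamma\sigma_k\tau_k^3 .$$

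• *Condition* (16) *holds for small $\gamma$.* Suppose that $L_{k-1}\le m/2$. Summing (17) by parts and using the two previous steps, we get

$$L_k\le2\gamma\sum_{j=0}^{k-1}(\lambda_{j+1}-\lambda_j)A_j\le C\sum_{j=0}^\infty(\lambda_{j+1}-\lambda_j)\min\Big\{\gamma,\frac1{\sigma_j}\Big\}+C\gamma\lambda_Nt^3,$$

where $1/\sigma_0:=\infty$. Here $\lambda_Nt^3=\lambda_1/8$. By (18) and dominated convergence, the right-hand side is at most $m/2$ for a sufficiently small $\gamma$ independent of $N$. Fix this $\gamma$. Induction on $k$ gives (16).

By Kronecker's lemma, (18) implies $\lambda_N/\sigma_N\to0$. Hence $\gamma\sigma_Nt^3=\gamma\lambda_1\sigma_N/(8\lambda_N)\to\infty$, and Lemma 3 gives the lower bound for large $N$. The remaining $\mathcal E_N$ are positive by Theorem 3. ■

### 4.2. Sets with a segment in the boundary

Let $\operatorname{bd}K$ contain a segment. Choose $e_1$ as an outer normal of $K$ at its midpoint and $e_2$ along the segment. Put

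$$\bar\varrho:=\max_Kx_1,\qquad a(x):=\bar\varrho-x_1\ge0,\qquad b(x):=x_2,\qquad F:=\{x\in K:a(x)=0\}.$$

Then $b(F)=[b_-,b_+]$ with $b_-<b_+$. Write $X(u,v):=X(ue_1+ve_2)$ and

$$X_F(v):=\arg\max_{x\in F}\{v\,b(x)-h(x)\},\qquad \beta(v):=b(X_F(v)).$$

The map $X_F$ is continuous, and $\beta$ is non-decreasing with limits $b_\pm$ at $\pm\infty$. Reversing $e_2$ if necessary, we assume $\beta(0)>b_-$.

**Lemma 4.** *Let $V>0$.*

(i) *As $u\to+\infty$, we have $X(u,v)\to X_F(v)$ and $u\,a(X(u,v))\to0$, uniformly for $|v|\le V$.*

(ii) *For each $\tau>0$ there is $C_\tau$ such that $|b(X(u,v))-\beta(v)|\le\tau+C_\tau\,a(X(u,v))$ for all $u\in\mathbb R$, $|v|\le V$.*

**Proof.** Put $f_v:=vb-h$. The point $X(u,v)$ maximizes $f_v-ua$ on $K$. So for $u>0$

$$0\le u\,a(X(u,v))\le f_v(X(u,v))-f_v(X_F(v)).$$

If $u\to\infty$ and $v\to\bar v$, every cluster point of $X(u,v)$ therefore lies in $F$ and maximizes $f_{\bar v}$ there. It equals $X_F(\bar v)$, and the right-hand side tends to zero. This proves (i).

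By (i), there is $U$ such that $|b(X(u,v))-\beta(v)|\le\tau$ for $u\ge U$. For $u<U$, the monotonicity of $X$ gives $a(X(u,v))\ge\min_{|v'|\le V}a(X(U,v'))>0$. This proves (ii). ■

**Theorem 5.** *Suppose that $K$ is not strictly convex and $\{\chi_k\}$ is non-increasing. Then*

$$c\,\frac{\sigma_{N-1}}{\sigma_N}\le\mathcal E_N\le C\,\frac{\sigma_{N-1}}{\sigma_N}\qquad\forall\,N\ge2.$$

*If $\chi_k$ is constant, then for each large $N$ there is an operator* (10) *such that $G(x^k)\ge c$ whenever $(1-c)N\le k\le N$.*

**Proof.** Put $\theta_N:=\sigma_{N-1}/\sigma_N$. By (3) and (2),

$$\lambda_NG(x^N)\le R(x^{N-1})\le\Delta+d\sigma_{N-1}.$$

Since also $G\le d$, we get $\sigma_NG(x^N)\le\Delta+2d\sigma_{N-1}$. This gives the upper bound. By Theorem 3, it remains to prove the lower bounds for large $N$. Below, $o(1)$ refers to $N\to\infty$.

• *Choice of the operator.* Let $b_*:=(b_-+\beta(0))/2$, and denote by $-8s$ the largest solution of $\beta(v)=b_*$. Then $s>0$ and $\eta:=(\beta(-7s)-b_*)/2>0$. Thus

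$$\beta(v)\ge b_*\ \text{ for }v\ge-8s,\qquad \beta(v)\ge b_*+2\eta\ \text{ for }v\ge-7s.\tag{19}$$

The interval $[b_*,b_*+\eta]$ lies in $(b_-,b_+)$, and $\Omega$ contains the triangle spanned by $0$ and $\pi F$. So there is $r>0$ with

$$[\bar\varrho-2r,\bar\varrho\,]\times[b_*-r,\,b_*+\eta+r]\subset\Omega.$$

We use (10) with $\gamma:=1/\Lambda$ and

$$z:=(\bar\varrho-\delta,\ \bar b),\qquad \bar b:=b_*+\varepsilon,\qquad 0\le\delta\le r,\quad 0<\varepsilon\le\eta .$$

For the rest of the proof, $\lambda_k$ and $\sigma_k$ stand for $\gamma\lambda_k$ and $\gamma\sigma_k$. This does not change $\theta_N$. With $a_k:=a(x^k)$, $b_k:=b(x^k)$ and $p^k=(u_k,v_k)$, recursion (11) becomes

$$u_k=u_{k-1}+\lambda_k(b_k-\bar b),\qquad v_k=v_{k-1}+\lambda_k(a_k-\delta).\tag{20}$$

In particular, $v_k\ge-\delta\sigma_k$. Taking $\zeta-z=(0,\pm r)$ and $\zeta-z=(\delta,0)$ in (13) gives

$$|v_k|\le V:=\max\{\Delta/r,\,8s\},\qquad \delta u_k\le\Delta.\tag{21}$$

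Testing the gap with a point above $(\bar\varrho-2r,\bar b)$ gives

$$G(x^k)\ge\gamma r(\bar b-b_k).\tag{22}$$

Finally, $\sum_{j\le k}\lambda_ja_j=v_k+\delta\sigma_k$. So Lemma 4(ii) yields, for each $\tau>0$,

$$u_k\ge\sum_{j=1}^k\lambda_j(\beta(v_j)-\bar b)-\tau\sigma_k-C_\tau(V+\delta\sigma_k).\tag{23}$$

Put $\theta_*:=s/(V+s)\le1/9$. We distinguish two cases.

**(a)** *$\theta_N\le\theta_*$.* Take $\varepsilon:=\eta$ and $\delta:=7s/\sigma_{N-1}$. Then $v_k\ge-7s$ for $k<N$, and (19), (23) give $u_{N-1}\ge(\eta-o(1))\sigma_{N-1}$.

Suppose that $\bar b-b_N\le\eta\theta_N/2$. Since $\lambda_N\theta_N\le\sigma_{N-1}$, we get $u_N\ge(\eta/2-o(1))\sigma_{N-1}$. By Lemma 4(i), $a_N\le\delta/2$ for large $N$. Hence

$$2V\ge v_{N-1}-v_N\ge\frac{\lambda_N\delta}2=\frac{7s}2\Big(\frac1{\theta_N}-1\Big)\ge\frac72V,$$

which is impossible. So (22) gives $G(x^N)\ge\gamma r\eta\theta_N/2$.

**(b)** *$\theta_N>\theta_*$.* Let $M$ be the largest index with $\sigma_M\le2\sigma_N/3$. Then $\sigma_M\ge\theta_*\sigma_N$. This is clear if $M=N-1$. If $M\le N-2$, then $\lambda_{M+1}\le\lambda_{M+2}<\sigma_N/3$, and so $\sigma_M>\sigma_N/3$.

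Take $\varepsilon:=\theta_*\eta$, and let $\delta$ be the largest number in $[0,\sigma_N^{-1/2}]$ for which

$$v_k\ge-7s\quad(k\le M),\qquad v_k\ge-8s\quad(k\le N).\tag{24}$$

It exists because (24) holds for $\delta=0$ and the $v_k$ are continuous in $\delta$.

By (19) and (24), the sum in (23) is at least $\eta\sigma_k$ for $k\le M$, and at least $2\eta\sigma_M-\varepsilon\sigma_k$ for $M<k\le N$. In both cases it is at least $\varepsilon\sigma_k$. With $\tau=\varepsilon/4$ and $N$ large we obtain

$$u_k\ge\varepsilon\sigma_k/2-C,\qquad k\le N.\tag{25}$$

Now (21) gives $\delta\sigma_N\le C_1$ with $C_1$ independent of $N$. In particular, $\delta<\sigma_N^{-1/2}$ for large $N$. By the maximality of $\delta$, one of the inequalities (24) is an equality.

Call an index $k\le N$ *late* if $\delta\sigma_k\ge7s$. For late indices, $\sigma_k\ge7s\sigma_N/C_1$, and so $u_k\ge c\,\sigma_N$ by (25). Lemma 4(i) gives $a_k=o(1/\sigma_N)$ and $b_k=\beta(v_k)+o(1)$, uniformly over late indices. From (20) we deduce that

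$$v_k=v_N+\delta(\sigma_N-\sigma_k)+o(1)\qquad\text{for late }k.\tag{26}$$

An index $k$ at which equality holds in (24) is late, because $v_k\ge-\delta\sigma_k$. It cannot satisfy $k\le M$. Indeed, in that case $\sigma_N-\sigma_k\ge\sigma_k/2$, and (26) would give

$$v_k\ge-8s+\tfrac72s+o(1)>-7s.$$

Thus $v_k=-8s$ for some late $k$. It follows that $\delta\sigma_N\ge8s$ and, by (24) and (26), that $v_N=-8s+o(1)$.

Fix $s'\in(0,s]$, independent of $N$, with $\beta(-8s+2s')\le b_*+\varepsilon/4$. Let $k\le N$ satisfy $\sigma_k\ge(1-s'/C_1)\sigma_N$. Then $\delta(\sigma_N-\sigma_k)\le s'$, so $k$ is late and $v_k\le-8s+s'+o(1)$. For large $N$ this gives $b_k\le b_*+\varepsilon/2$, and (22) yields

$$G(x^k)\ge\gamma r\varepsilon/2 .$$

The choice $k=N$ completes the lower bound for $\mathcal E_N$. For constant $\chi_k$ only case (b) occurs, and the last assertion follows. ■

Theorems 1, 3 and 5 together give the dichotomy.

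**Theorem 6.** *Let* A1 *and* B1–B3 *hold, let $x^0\in\operatorname{int}K$, and let $\{\chi_k\}$ be a prescribed non-increasing sequence.*

(i) *If $K$ is strictly convex, then $\mathcal E_N\to0$ if and only if $\chi_N\to0$.*

(ii) *If $K$ is not strictly convex, then $\mathcal E_N\to0$ if and only if $\chi_{N+1}/\chi_N\to0$.*

(iii) *If $\chi_k$ is constant, then $\mathcal B(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $K$ is strictly convex.*

**Proof.** Part (i) follows from Theorems 1 and 3, and part (iii) from Theorems 1 and 5.

For (ii), Theorem 5 shows that $\mathcal E_N\to0$ is equivalent to $q_N:=\sigma_{N-1}/\lambda_N\to0$. Since $q_{N+1}=(1+q_N)\chi_{N+1}/\chi_N$, this holds exactly when $\chi_{N+1}/\chi_N\to0$. ■

**Remark 3.** A bounded set of the class treated in [9] falls under (i) if it has no affine constraints. It falls under (ii) as soon as one affine constraint is not redundant.

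The lower bounds are not caused by a lack of paramonotonicity, which is assumed in [9]. For $0<\tau<1$ the operator $x\mapsto(1-\tau)\mathcal Q(x)+\tau x/\Lambda$ satisfies A2 and is strongly monotone. Letting $\tau\to0$ shows that the lower bounds of this section hold already for suprema over strongly monotone affine operators. They do use that the $\chi_k$ are prescribed, and we make no claim about parameters chosen from the iterates. ◇

## 5. Appendix

The following example shows that the exponent 6 in Theorem 2 cannot be lowered, even for a function of the form (7).

**Example 1.** Let $K$ be the unit ball of $\mathbb R^3$, $h(x):=1-\sqrt{1-\|x\|^2}$, $x^0=0$ and $\chi_k\equiv1$. We show that $\mathcal B(\varepsilon)\ge c\,\varepsilon^{-6}$ for small $\varepsilon$. All constants below are independent of $\varepsilon$.

Put $\gamma:=10^{-4}$, $a:=\sqrt{1-\varepsilon^2}$ and

$$\mathcal Q(x):=\gamma\big(-x_2,\ x_1-a,\ -(\gamma\varepsilon-x_3)_+\big).$$

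This operator satisfies A2. We omit the index $k$ and write $\dot f:=f^k-f^{k-1}$. With $r:=\sqrt{1+\|y\|^2}$ we have $x=y/r$ and

$$\dot y_1=\gamma x_2,\qquad \dot y_2=\gamma(a-x_1),\qquad \dot y_3=\gamma(\gamma\varepsilon-x_3)_+ .$$

Thus $y_3\ge0$ is non-decreasing, $\dot y_3\le\gamma^2\varepsilon$, and $0\le x_3\dot y_3\le\gamma\varepsilon\dot y_3$. The quantities $E:=r-ay_1>0$ and $P:=y_1-ar$ satisfy

$$E^2-P^2=\varepsilon^2(1+y_2^2+y_3^2),\quad \varepsilon^2r=E+aP,\quad \varepsilon^2y_1=P+aE,\quad \dot y_2=-\gamma P/r.\tag{27}$$

Since $E=D((a,0,0),x)+\varepsilon$, identity (3) gives $\dot E=x_3\dot y_3-D_k$, with $E^0=1$.

• *A priori bounds.* We have $E\le1+\gamma\varepsilon y_3\le1+\gamma E$, so $E\le2$. By (27),

$$|P|\le2,\qquad |y_2|\le2/\varepsilon,\qquad \tfrac14(1+y_2^2+y_3^2)\le r\le4/\varepsilon^2.\tag{28}$$

The coordinate $y_3$ grows only at steps which end with $y_3<\gamma\varepsilon r$. Hence $\varepsilon y_3\le4\gamma$.

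A direct computation gives $2rD_k=\|\dot y\|^2-\dot r^2$. Inserting $\dot r=\dot E+a\dot y_1$, we find

$$2rD_k\le\varepsilon^2\dot y_1^2+\dot y_2^2+\dot y_3^2+2\gamma|\dot E|\le\frac{4\gamma^2}{r^2}+3\gamma^2\varepsilon\dot y_3+2\gamma D_k .$$

As $r\ge1$, the sums $L_k=D_1+\dots+D_k$ satisfy

$$L_k\le4\gamma^2\sum_{j=1}^kr_j^{-3}+12\gamma^3,\qquad\text{and}\qquad E\ge1-L_k.\tag{29}$$

• *The iterates reach $r\asymp\varepsilon^{-2}$ and stay there.* Let $k_1$ be the first index with $P>-1/4$. For $1\le k<k_1$ we have $\dot y_2\ge\gamma/(4r)\ge\gamma\varepsilon^2/16$. So $k_1=O(\varepsilon^{-3})$ by (28). Moreover,

$$4\gamma^2\sum_{1\le k<k_1}r^{-3}\le256\gamma\sum_{1\le k<k_1}\frac{\dot y_2}{(1+y_2^2)^2}\le256\gamma\int_0^\infty\frac{dt}{(1+t^2)^2}\le256\gamma .$$

Thus $L_{k_1}\le1/8$, and (27) gives $r\ge1/(2\varepsilon^2)$ at $k_1$.

Since $|\dot r|\le1$, at least $1/(4\varepsilon^2)$ indices $1\le k\le k_1$ have $r\ge1/(4\varepsilon^2)$. Either $y_3\ge\gamma/(8\varepsilon)$ at one of them, or $\dot y_3\ge\gamma^2\varepsilon/2$ at all of them. In both cases $y_3\ge\gamma^2/(8\varepsilon)$ from $k_1$ on. By (28),

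$$r\ge c\,\varepsilon^{-2},\qquad |x_2|\le C\varepsilon\qquad\text{for }k\ge k_1.$$

Now (29) gives $L_N\le1/4$ for $N:=\lfloor c_1\varepsilon^{-6}\rfloor$, if $c_1>0$ is small enough. For $k\le N$ it follows that $E\ge3/4$ and, by (27), that $P^2+\varepsilon^2y_2^2\ge1/2$. Also, $\sum_{k\le N}|\dot E|\le1$.

• *A fixed fraction of these iterates is inaccurate.* From now on, sums run over $k_1<k\le N$. By (27), $\dot P=\gamma\varepsilon^2y_2/r-a\dot E$. So the increment of $Py_2$ equals

$$\gamma(\varepsilon^2y_2^2-P^2)/r-ay_2\dot E-\dot P\dot y_2 .$$

We have $|\dot y_2|=O(\varepsilon^2)$ and $\sum|\dot P|=O(\varepsilon^{-3})$. Hence each of $|Py_2|$, $\sum|y_2\dot E|$ and $\sum|\dot P\dot y_2|$ is $O(1/\varepsilon)$. Summing the increments and using (28), we obtain

$$4\varepsilon\sum|x_2|\ge2\sum\frac{\varepsilon^2y_2^2}r=\sum\frac{P^2+\varepsilon^2y_2^2}r+O(1/\varepsilon)\ge c\,\varepsilon^{-4}.$$

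On the other hand, $\sum x_2=\gamma^{-1}\sum\dot y_1=O(\varepsilon^{-2})$. Therefore $\sum(-x_2)_+\ge c\,\varepsilon^{-5}$. This sum has at most $c_1\varepsilon^{-6}$ terms, each at most $C\varepsilon$. So $x_2\le-c_2\varepsilon$ for at least $c_3\varepsilon^{-6}$ indices, with $c_2,c_3>0$. At these indices

$$G(x)\ge\langle\mathcal Q(x),x\rangle=-\gamma ax_2-x_3\dot y_3\ge\gamma ac_2\varepsilon-\gamma^3\varepsilon^2\ge c\,\varepsilon .$$

Rescaling $\varepsilon$ by a constant factor gives the claim. ◇
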